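# Optimal Dependence on the Number of Outputs in Bandit Optimization of Composite Functions using Posterior Quantile Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the number of outputs affects the regret of optimizing a known Lipschitz function of an unknown vector-valued map observed with noise. Suppose there are $m$ outputs, $d$ features, $K$ candidates and $T$ queries. For the Euclidean norm, the optimal Bayesian regret is $\sqrt{dT}$ times $1$, $m^{1/4}$ or $m^{1/2}$, according to whether the prior is log-concave, has independent outputs, or is arbitrary. These rates are tight up to factors that are polylogarithmic in $K$ and independent of $m$ and $T$. One method, Posterior Quantile Elimination (PQE), attains all three without knowing the norm or the Lipschitz constant. We extend the three rates to every $\ell_p$ norm with $p<\infty$, and the first and last to every norm. In particular, the minimax regret is governed by the expected norm of a standard Gaussian vector. The lower bound rests on an estimation result: every norm admits a convex Lipschitz functional for which no estimator improves on the plug-in rate by more than a universal constant.

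**Keywords:** Composite bandits; Vector-valued feedback; Posterior quantiles; Minimax regret; Majorizing measures

## 1. Introduction

In many sequential decision problems, an experiment returns a large vector of measurements, and the quantity to be maximized is a known function of that vector. Examples include fitting a simulator to spatial data, balancing several objectives through a utility function, and designing an optical device from the image that it produces. Modeling the vector instead of the final score can greatly reduce the number of experiments [1], and this approach has been applied with tens of thousands of outputs [2].

The available guarantees deteriorate polynomially with the number of outputs $m$. Chowdhury and Gopalan [3] bound the regret through a joint information gain, which is proportional to $m$ for independent outputs. Lu and Paulson [4] use posterior quantiles of the composite objective under a Gaussian process (GP) prior, and obtain a bound with one term per output. The bound of Xu et al. [5] for nested models likewise has one term per unknown function. Recent work on linear inner models [6] uses a confidence ellipsoid for the entire parameter. To our knowledge, the optimal dependence on $m$ has not been determined in either the Bayesian or the minimax setting.

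There are reasons to doubt that the whole vector must be learned. In reinforcement learning, Osband and Van Roy [7] observed that the posterior of a scalar projection can be much narrower than a confidence set for the vector would suggest. In statistics, particular norms can be estimated faster than the vector itself [8, 9]. On the other hand, lower bounds in Euclidean space show that some functionals admit no such improvement [10, 11]. Related estimation questions under scalar bandit feedback are studied in [12].

In this paper, we show that the answer depends on the structure of the prior. Under a log-concave prior, the learner pays only for the noise in the worst single direction. With independent outputs, it pays for the noise in about $\sqrt m$ coordinates. Under an arbitrary prior, and hence in the minimax setting, it pays for the entire noise vector, whichever norm is used. We prove upper bounds for a single algorithm and lower bounds for all algorithms.

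Section 2 states the problem and the limitations of existing analyses. Section 3 describes the method, and Section 4 gives the upper and lower bounds. Section 5 discusses the resulting rates, and Section 6 concludes.

## 2. Bandit Optimization with Composite Functions

### 2.1 Problem formulation

Let $\mathcal X$ be a set of $K\ge2$ candidates with known features $\phi(x)\in\mathbb R^d$. We seek to maximize

$$f(x)=g(x,h(x)),\qquad h(x)=W\phi(x)\in\mathbb R^m,$$

where $g$ is known and the matrix $W\in\mathbb R^{m\times d}$ is drawn from a known prior $\pi$. At round $t$, the learner selects $x_t$ and observes

$$y_t=h(x_t)+\epsilon_t,$$

where the $\epsilon_t\sim\mathcal N(0,I_m)$ are independent of each other and of $W$.

**Remark 1.** Taking $d=K$ and standard basis vectors as features gives the unstructured bandit with vector observations. For noise variance $\sigma^2$, the Lipschitz constant $L$ below is replaced by $L\sigma$. GP priors are treated in Corollary 1.

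### 2.2 Current challenges

The usual analysis forms an estimate $\hat h(x)=h(x)+sZ$, with $Z$ standard Gaussian, and bounds the error in the objective by $Ls\|Z\|$. This costs a factor $m$ for the $\ell_1$ norm and $\sqrt m$ for the Euclidean norm.

Two questions remain after this calculation. First, it does not show whether the cost is necessary, since only the scalar $f(x)$ affects the decision. Second, it makes no use of the prior, so it cannot identify the modeling assumptions under which many outputs are harmless.

## 3. Proposed Posterior Quantile Elimination (PQE) Method

### 3.1 Composite quantile bounds

The method runs in phases. Let $\mathcal D_r$ denote all data collected through phase $r$. We use quantiles of the implied posterior of $f(x)$, as in Bayes-UCB [13] and its composite version [4].

**Definition 1 (Quantile bounds).** Let $Q_{r,x}(p)=\inf\{z:\Pr(f(x)\le z\mid\mathcal D_r)\ge p\}$. For a level $\alpha_r<1/2$, set

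$$l_r(x)=Q_{r,x}(\alpha_r),\qquad u_r(x)=Q_{r,x}(1-\alpha_r).$$

### 3.2 The PQE sequential learning algorithm

Algorithm 1 combines these bounds with phased elimination [14, Chapter 22]. The levels grow with the phase length, in the manner of [15], which avoids logarithmic factors in $T$.

**Algorithm 1 (PQE).** *Input:* $\phi$, $g$, $\pi$ and $T$. Set $\mathcal X_1=\mathcal X$. For $r=1,2,\dots$:

1. Set $n_r=2^rd$ and $\alpha_r=(n_r/(KT))^2$.
2. Choose $n_r$ points of $\mathcal X_r$, allowing repetitions, that maximize the determinant of $\sum_i\phi(x_i)\phi(x_i)^\top$ on the span of $\phi(\mathcal X_r)$.
3. Query these points. Stop as soon as $T$ queries have been made in total.
4. Update the posterior and set $\mathcal X_{r+1}=\{x\in\mathcal X_r:u_r(x)\ge\max_{x'\in\mathcal X_r}l_r(x')\}$.

Neither the norm nor the Lipschitz constant is an input. We assume that designs and quantiles are computed exactly, and we study only the number of queries.

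## 4. Theoretical Analysis

We first bound the regret of PQE and then give lower bounds for every algorithm. All proofs are in Appendices A and B. The symbols $c$ and $C$ denote positive universal constants whose values may change between occurrences.

### 4.1 Performance metrics

**Definition 2 (Optimal regret).** The Bayesian regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).$$

For a class $\mathcal P$ of priors, $R_T^\star(\mathcal P)$ is the supremum, over features, outer functions satisfying Assumption 1, and $\pi\in\mathcal P$, of the least regret attainable by an algorithm that knows all three.

We consider the class $\mathcal P_{\rm lc}$ of log-concave priors, the class $\mathcal P_{\rm ind}$ of priors under which the rows of $W$ are independent, and the class $\mathcal P_{\rm all}$ of all priors. The first class allows correlated outputs. The second allows an arbitrary law for each output.

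**Definition 3 (Norm constants).** Fix a norm $\|\cdot\|$ on $\mathbb R^m$, and write $|\cdot|$ for the Euclidean norm. Let $k=\lceil\sqrt m\rceil$ and

$$b=\max_{|y|\le1}\|y\|,\qquad w_j=\mathbb E\|(Z_1,\dots,Z_j,0,\dots,0)\|,\qquad w=w_m .$$

We write $\mathbf 1_j$ for the vector of $j$ ones followed by zeros.

### 4.2 Required assumptions

**Assumption 1.** The function $g$ takes values in $[0,1]$, and $|g(x,y)-g(x,y')|\le L\|y-y'\|$ for all $x,y,y'$.

Assumption 1 is in force throughout. The next assumption is imposed only in statements about $\mathcal P_{\rm ind}$.

**Assumption 2.** The norm is symmetric, meaning that it is invariant under permutations and sign changes of the coordinates.

A symmetric norm is nondecreasing in the absolute value of each coordinate. Every $\ell_p$ norm is symmetric.

### 4.3 Cumulative regret bounds

The first lemma is a standard exchange argument for optimal designs. Let $s_r=\sqrt{2d/n_r}$.

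**Lemma 1.** *Let $x_1,\dots,x_{n_r}$ be the design of phase $r$. Every $x\in\mathcal X_r$ satisfies $\phi(x)=\sum_i\beta_i\phi(x_i)$ for some $\beta$ with $|\beta|\le s_r$.*

We control the quantile widths by comparing $f$ with an independent draw $f'$ from its posterior given $\mathcal D_r$. Define

$$(D_0,D_1)=\begin{cases}(0,b)&\text{for }\mathcal P_{\rm lc},\\ (0,w_k)&\text{for }\mathcal P_{\rm ind},\\ (w,b)&\text{for }\mathcal P_{\rm all}.\end{cases}$$

**Lemma 2.** *For every completed phase $r$, every $x\in\mathcal X_r$ and every $q\ge2$,*

$$\mathbb E\big[|f(x)-f'(x)|^q\,\big|\,\mathcal D_{r-1}\big]^{1/q}\le CLs_r\,(D_0+D_1\sqrt q).$$

This is the only step that depends on the class of priors. It leads to our main upper bound.

**Theorem 1.** *For a prior in any of the three classes, PQE satisfies*

$$R_T\le2d+CL\sqrt{dT}\,\big(D_0+D_1\sqrt{\log K}\big).$$

*A prior-free variant satisfies the bound with $(D_0,D_1)=(w,b)$ for every fixed $W$.*

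The same argument applies to GP priors. For a scalar kernel $k_0$ with $k_0(x,x)\le1$, let

$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k_0(x_i,x_j)]_{i,j}\big)$$

be its maximum information gain [16].

**Corollary 1.** *Suppose that $(h(x))_{x\in\mathcal X}$ is Gaussian, with covariance at most $[k_0(x,x')]_{x,x'}\otimes I_m$ in the positive semidefinite order. Run PQE with $n_r=2^r$, choosing each design greedily by maximum posterior variance under $k_0$. Then*

$$R_T\le2+CLb\sqrt{T\gamma_T\log K}.$$

### 4.4 Regret lower bounds

The lower bounds use two distributions that have different rewards but nearly the same observations.

**Definition 4 (Confusable pair).** Distributions $\nu_0,\nu_1$ on $\mathbb R^m$ are *confusable with gap $\varepsilon$* if the following hold.

- Some function $G$, $1$-Lipschitz for $\|\cdot\|$, and some $\tau\in\mathbb R$ satisfy $G\le\tau$ almost surely under $\nu_0$ and $G\ge\tau+\varepsilon$ almost surely under $\nu_1$.
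- The laws of $\theta+Z$ for $\theta\sim\nu_0$ and for $\theta\sim\nu_1$ are within $1/4$ in total variation. Here $Z\sim\mathcal N(0,I_m)$ is independent of $\theta$.

Let $\Pi_i$ be the law of an $m\times d$ matrix with independent columns, where column $i$ has law $\nu_1$ and the others have law $\nu_0$.

**Lemma 3.** *Let $K\ge d\ge2$, and let $\nu_0,\nu_1$ be confusable with gap $\varepsilon$. Suppose that a prior satisfies $\pi\ge(\kappa/d)\sum_{i=1}^d\Pi_i$ as measures. Then there is an instance, whose prior is a scalar rescaling of $\pi$, on which every algorithm has*

$$R_T\ge\frac{\kappa}{60}\min\{T,\;L\varepsilon\sqrt{dT}\}.$$

For the two restricted classes, we obtain the pair by conditioning a single distribution on two events.

**Lemma 4.** *Let $d\ge2$. In each case below, there are a distribution $\nu$ and disjoint events $E_0,E_1$ with $\nu(E_0)\ge1-1/d$ and $\nu(E_1)\ge1/(4d)$, such that $\nu(\cdot\mid E_0)$ and $\nu(\cdot\mid E_1)$ are confusable with gap $\varepsilon$.*

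*(a) For any norm, $\nu$ is an isotropic Gaussian and $\varepsilon\ge cb/\log(2d)$.*

*(b) For a symmetric norm, $\nu$ is a product distribution and $\varepsilon\ge c\|\mathbf 1_k\|/\log^{5/2}(2d)$.*

For unrestricted priors, the gap can be as large as the expected norm of the entire noise vector.

**Theorem 2.** *Every norm on $\mathbb R^m$ admits a confusable pair with gap $cw$ for which $G$ is convex. Consequently,*

$$cw\;\le\;\inf_{\hat G}\sup_{\theta}\mathbb E\big|\hat G(\theta+Z)-G(\theta)\big|\;\le\;w .$$

The difficulty is that $w$ may receive contributions from many scales. The proof takes a majorizing-measure tree for the dual unit ball and thins it at random at every scale. Thinning makes the Gaussian width of the tree much smaller, while hypercontractivity shows that it is nearly invisible after noise is added.

**Theorem 3.** *Let $K\ge d\ge2$. Then $R_T^\star(\mathcal P)\ge c\min\{T,\;L\underline D\sqrt{dT}\}$, where*

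$$\underline D=\frac{b}{\log(2d)}\ \text{ for }\mathcal P_{\rm lc},\qquad \underline D=\frac{\|\mathbf 1_k\|}{\log^{5/2}(2d)}\ \text{ for }\mathcal P_{\rm ind},\qquad \underline D=w\ \text{ for }\mathcal P_{\rm all}.$$

## 5. Results and Discussion

For the $\ell_p$ norm, Jensen's inequality gives $\sqrt{2/\pi}\,j^{1/p}\le w_j\le\sqrt p\,j^{1/p}$. Theorems 1 and 3 therefore yield Table 1.

**Table 1.** The factor $D$ in the optimal regret $LD\sqrt{dT}$, in the range $d\le LD\sqrt{dT}\le T$. Entries are tight up to powers of $\log K$ and, in the $\ell_p$ row, constants depending on $p$.

| Norm | Log-concave prior | Independent outputs | Arbitrary prior, or minimax |
|---|---|---|---|
| $\ell_1$ | $m^{1/2}$ | $m^{1/2}$ | $m$ |
| $\ell_2$ | $1$ | $m^{1/4}$ | $m^{1/2}$ |
| $\ell_p$, $1\le p<\infty$ | $m^{\max\{1/p-1/2,\,0\}}$ | $m^{1/(2p)}$ | $m^{1/p}$ |
| Any norm | $b$ | see Section 6 | $w$ |

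In the minimax setting, the bounds match up to universal constants whenever $\log K\le(w/b)^2$. For the Euclidean norm with $m\ge\log K$, the minimax regret in this range is $\Theta(L\sqrt{mdT})$. The cost identified in Section 2.2 therefore cannot be removed for general Lipschitz outer functions.

Under GP priors, much of that cost is avoidable. With the $\ell_1$-Lipschitz assumption of [4], Corollary 1 reduces the dependence from $m$ to $\sqrt m$. With a Euclidean Lipschitz constant, the dependence disappears. The Gaussian instance in Lemma 4(a) shows that both dependences are optimal.

Finally, the middle column separates two features of the usual independent GP model. Independence alone takes the square root of the minimax factor. In the Euclidean case, it does not give dimension-free regret, whereas log-concavity does so even for correlated outputs.

## 6. Conclusions

We determined the dependence of composite bandit regret on the number of outputs for three classes of priors. A single quantile elimination method attains all three rates. For log-concave and arbitrary priors, the characterization holds for every norm.

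Three questions remain. First, the result for independent outputs is sharp in $m$ for $\ell_p$ norms with fixed $p<\infty$. For general symmetric norms, our bounds differ by $w_k/\|\mathbf 1_k\|\le\sqrt{2\log(2k)}$, and we give no characterization for nonsymmetric norms. Second, the powers of $\log K$ have not been optimized. Third, the improved Bayesian rates assume a known prior and exact quantiles, and we have not analyzed the effect of approximating either.

## Appendix A: Proofs for the Upper Bounds

We use the following form of Gaussian concentration [17]. Suppose that $\theta$ has a density, on the affine hull of its support, whose product with $e^{|\theta|^2/(2s^2)}$ is log-concave. If $F$ is $1$-Lipschitz for $|\cdot|$, then

$$\Pr\{F-\mathbb EF\ge z\}\le e^{-z^2/(2s^2)},\qquad (\mathbb E|F-\mathbb EF|^q)^{1/q}\le Cs\sqrt q. \tag{A.1}$$

A function that is $L$-Lipschitz for $\|\cdot\|$ is $Lb$-Lipschitz for $|\cdot|$.

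### A.1 Proof of Lemma 1

Work in the span of $\phi(\mathcal X_r)$; the claim is trivial if this span is zero. Put $n=n_r$, $V=\sum_i\phi(x_i)\phi(x_i)^\top$ and $v=\phi(x)^\top V^{-1}\phi(x)$.

Append $x$ to the design. The $n+1$ leverage scores sum to at most $d$, and deleting a point multiplies the determinant by one minus its score. By optimality of the original design, the appended point has the smallest score. That score is $v/(1+v)$, so

$$v\le\frac{d}{n+1-d}\le\frac{2d}{n}.$$

Take $\beta_i=\phi(x_i)^\top V^{-1}\phi(x)$, for which $|\beta|^2=v$. $\square$

### A.2 Proof of Lemma 2

Condition on $\mathcal D_{r-1}$ and put $s=s_r$. Let $\hat h=\sum_i\beta_iy_i$, using the observations of phase $r$, and let $\xi=h(x)-\hat h$. The design is fixed by $\mathcal D_{r-1}$, so

$$\xi\sim\mathcal N(0,|\beta|^2I_m),\qquad|\beta|\le s. \tag{A.2}$$

**Arbitrary priors.** The corresponding residual $\xi'$ of the posterior draw has the same law as $\xi$. Since $|f(x)-f'(x)|\le L(\|\xi\|+\|\xi'\|)$, (A.1) gives the bound $2Ls(w+Cb\sqrt q)$.

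**Log-concave priors.** The posterior is proportional to $\exp(-\frac12\sum_t|y_t-W\phi(x_t)|^2)\,\pi(dW)$. By Lemma 1 and Cauchy–Schwarz, the quadratic form

$$\sum_t|W\phi(x_t)|^2-s^{-2}|W\phi(x)|^2$$

is nonnegative, and hence convex. The posterior density multiplied by $\exp(|W\phi(x)|^2/(2s^2))$ is therefore log-concave. By Prékopa's theorem [18], integration over the fibers of $W\mapsto W\phi(x)$ preserves log-concavity. Thus (A.1) applies to the posterior of $h(x)$ and gives $CLsb\sqrt q$.

**Independent outputs.** We rescale so that $s=1$ and proceed in four steps.

*Step 1: two facts about symmetric norms.* First,

$$b\le3w_k. \tag{A.3}$$

To see this, sort the absolute coordinates of a Euclidean unit vector $y$ in decreasing order and split them into blocks of length $k$. Entries of the first block are at most $1$. Entries of each later block are at most the average of the preceding block. Since $\sum_j|y_j|\le\sqrt m\le k$, we get $\|y\|\le2\|\mathbf 1_k\|$. Jensen's inequality gives $\sqrt{2/\pi}\,\|\mathbf 1_k\|\le w_k$, and (A.3) follows.

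Second, if $v$ vanishes outside a set $S$, then

$$\sum_{j\in S}e^{v_j^2/8}\le F\quad\Longrightarrow\quad\|v\|\le6(1+2F/k)\,w_k. \tag{A.4}$$

Indeed, $|S|\le F$, and for $i\le|S|$ the $i$th largest absolute entry satisfies $v_i^*\le\sqrt8\,z_i$, where $z_i=\sqrt{\log(F/i)}$. Draw $\lceil2F\rceil$ independent standard Gaussians, and let $Z_i^*$ be their $i$th largest absolute value. Since $\Pr\{|Z_1|\ge z\}\ge e^{-z^2}/\sqrt2$, the number of absolute values that reach $z_i$ is binomial with mean at least $i$. Its median is then at least $i$, so $\mathbb EZ_i^*\ge z_i/2$. Monotonicity and Jensen's inequality give

$$\|v\|\le6\,\mathbb E\|(Z_1^*,\dots,Z_{|S|}^*,0,\dots,0)\|.$$

Splitting the Gaussians into $\lceil2F/k\rceil$ fixed groups of size at most $k$ proves (A.4).

If $q\ge m$, then $w\le kw_k\le2\sqrt q\,w_k$. In that case the bound for arbitrary priors, together with (A.3), proves the claim. Assume from now on that $q<m$.

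*Step 2: truncation.* Put $B=\sqrt{m/q}$ and $z_0=\sqrt{8\log B}$. Write $\xi=\bar\xi+\tilde\xi$, where $\bar\xi$ clips each coordinate to $[-z_0,z_0]$. Since $\mathbb E(|Z_1|-z_0)_+^2\le e^{-z_0^2/2}\le q/m$, (A.2) gives $\mathbb E|\tilde\xi|^2\le q$. The map $\xi\mapsto|\tilde\xi|$ is $1$-Lipschitz, so (A.1) gives

$$(\mathbb E|\tilde\xi|^q)^{1/q}\le C\sqrt q. \tag{A.5}$$

For a scalar $z$, let $\psi(z)=\exp(\bar z^2/8)$. Then $\psi\le B$ and $\mathbb E\psi(\xi_j)^2\le\mathbb Ee^{Z_1^2/4}=\sqrt2$.

*Step 3: a weighted Hamming distance.* Condition on $\mathcal D_r$, and let $\mu$ be the posterior law of $\xi$. The likelihood factorizes over the rows of $W$, so $\mu$ is a product measure. Let $M$ be a median of $g(x,\hat h+\xi)$ under $\mu$, and let $R=\mathbb E_\mu|\tilde\xi|$. By Markov's inequality and inner regularity, there is a compact set

$$A\subseteq\{z:\ g(x,\hat h+z)\le M,\ |\tilde z|\le4R\},\qquad\mu(A)\ge1/5.$$

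Define

$$F(\xi)=\min_{z\in A}\sum_j\big(\psi(\xi_j)+\psi(z_j)\big)\mathbb 1\{\xi_j\ne z_j\}.$$

The sum is lower semicontinuous, so the minimum is attained. It is also a metric, so changing one coordinate of $\xi$ from $u$ to $u'$ changes $F$ by at most $\psi(u)+\psi(u')$.

We bound $F$ by the martingale argument for unbounded product metrics [19, 20]. Given the preceding coordinates, the $j$th Doob increment of $F$ has the form $H(\xi_j)-\mathbb E_\mu H(\xi_j)$, where $|H(u)-H(u')|\le\psi(u)+\psi(u')$. Let $\xi_j'$ be an independent copy of $\xi_j$ under $\mu$. By Jensen's inequality and symmetry, the moment generating function of the increment at $\pm\lambda$ is at most

$$\mathbb E_\mu\cosh\big(\lambda(H(\xi_j)-H(\xi_j'))\big)\le\mathbb E_\mu\cosh(2\lambda\psi(\xi_j)).$$

Take $\lambda=1/(4B)$ and multiply the resulting bounds for the two signs. Using $\cosh^2z\le\cosh2z$ and independence under $\mu$, we obtain

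$$\mathbb E_\mu e^{\lambda F}\;\mathbb E_\mu e^{-\lambda F}\le\Gamma:=\mathbb E_\mu\prod_j\cosh(\psi(\xi_j)/B).$$

Since $F=0$ on $A$, this gives $\mathbb E_\mu e^{\lambda F}\le5\Gamma$. Therefore $\mathbb E_\mu F^q\le5\Gamma(4Bq/e)^q$.

We now average over the data. By (A.2) and the inequality $\cosh z\le1+z^2$ on $[0,1]$,

$$\mathbb E\Gamma\le(1+\sqrt2/B^2)^m\le e^{\sqrt2\,q}.$$

Consequently,

$$(\mathbb EF^q)^{1/q}\le CBq=C\sqrt{mq}. \tag{A.6}$$

*Step 4: conclusion.* Let $z\in A$ attain $F(\xi)$, and let $S$ be the set of coordinates on which $z$ and $\xi$ differ. Apply (A.4) to the restrictions of $\bar\xi$ and $\bar z$ to $S$. This gives

$$(f(x)-M)_+\le L\|\xi-z\|\le L\big[12(1+2F/k)w_k+b|\tilde\xi|+4bR\big].$$

By Jensen's inequality, $R$ also satisfies (A.5). Equations (A.3), (A.5) and (A.6) therefore bound the $q$th moment norm of the right side by $CLw_k\sqrt q$. The same argument applied to $-g$ bounds $(M-f(x))_+$. The triangle inequality through $M$ completes the proof. $\square$

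### A.3 Proof of Theorem 1

For a completed phase $r$, define

$$\omega_r=\max_{x\in\mathcal X_r}\big(u_r(x)-l_r(x)\big),\qquad e_r=\sum_{x\in\mathcal X_r}\big[(f(x)-u_r(x))_++(l_r(x)-f(x))_+\big].$$

Let $x^\circ$ maximize $f$ over $\mathcal X_r$. A maximizer of $l_r$ always survives. If $x^\circ$ is eliminated, the value of that maximizer is at least $f(x^\circ)-e_r$. The best surviving value thus decreases by at most $e_r$.

Moreover, every survivor $x$ has $u_r(x)\ge l_r(x^\circ)$, so $f(x^\circ)-f(x)\le2\omega_r+e_r$. Each query in phase $r+1$ therefore has regret at most $2\omega_r+\sum_{i\le r}e_i$. Summing over completed phases gives

$$R_T\le n_1+\sum_r\big(4n_r\,\mathbb E\omega_r+T\,\mathbb Ee_r\big). \tag{A.7}$$

Let $M_{r,q}$ denote the bound in Lemma 2. Given $\mathcal D_r$, the event $\{f(x)\ge u_r(x),\ f'(x)\le l_r(x)\}$ has probability at least $\alpha_r^2$. Hence

$$\mathbb E\omega_r\le(K/\alpha_r^2)^{1/q}M_{r,q}.$$

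Choose $q_r=\log(K/\alpha_r^2)=5\log K+4\log(T/n_r)\ge2$. Then $\mathbb E\omega_r\le3M_{r,q_r}$.

Given $\mathcal D_r$, the event $f'(x)\le u_r(x)$ has probability at least $1/2$, and the event $f(x)>u_r(x)$ has probability at most $\alpha_r$. The first fact bounds the second moment of $(f(x)-u_r(x))_+$ by $2M_{r,2}^2$. Cauchy–Schwarz and the second fact then bound its mean by $\sqrt{2\alpha_r}\,M_{r,2}$. The lower tail is identical, so

$$T\,\mathbb Ee_r\le2\sqrt2\,n_rM_{r,2}.$$

Finally, $n_rs_r=\sqrt{2dn_r}$. The lengths $n_r$ double and are at most $T$, so

$$\sum_r\sqrt{n_r}\,\big(1+\sqrt{\log(T/n_r)}\big)\le C\sqrt T.$$

Substitution into (A.7) proves the first claim.

For the prior-free variant, replace $l_r(x)$ and $u_r(x)$ by

$$g(x,\hat h)\mp Ls_r\big(w+b\sqrt{2\log(1/\alpha_r)}\big),$$

with $\hat h$ as in Appendix A.2. Inequality (A.7) holds for every fixed $W$, and $\omega_r$ is now deterministic. Integrating the tail bound in (A.1) gives $\mathbb Ee_r\le2KLs_rb\,\alpha_r$. The same summation proves the second claim. $\square$

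### A.4 Proof of Corollary 1

We use the maximum-variance design of [21]. Within phase $r$, let $v_i$ be the variance at the $i$th chosen point under the scalar GP with kernel $k_0$, given the earlier points of that phase. Then $v_i\le1$ and $\sum_i\log(1+v_i)\le2\gamma_T$. Each $v_i$ is at least the final variance at every point of $\mathcal X_r$. These final variances are therefore at most $s_r^2:=3\gamma_T/n_r$.

A Gaussian posterior covariance is the least error covariance among affine estimators. It thus increases with the prior covariance and decreases when observations are added. Its formula is unchanged when the design is chosen adaptively. Hence the posterior covariance of $h(x)$ is at most $s_r^2I_m$ for $x\in\mathcal X_r$.

By (A.1), Lemma 2 holds with this $s_r$ and $(D_0,D_1)=(0,b)$. The argument of Appendix A.3 applies with $n_1=2$. $\square$

## Appendix B: Proofs for the Lower Bounds

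We repeatedly use the fact that $\mathcal N(\theta,I)$ and $\mathcal N(\theta',I)$ are within $|\theta-\theta'|/2$ in total variation.

### B.1 Proof of Lemma 3

Let $s=\sqrt{2d/(3T)}$, $n=\lfloor s^{-2}\rfloor$ and $\varepsilon'=\min\{1,Ls\varepsilon\}$. Let $W$ be $s$ times a draw from $\pi$. Give the first $d$ candidates the standard basis vectors as features, with

$$g(x,y)=\min\{\varepsilon',\;Ls\,(G(y/s)-\tau)_+\}.$$

All other candidates have zero feature and zero reward. Assumption 1 holds. Under $\Pi_i$, candidate $i$ has reward $\varepsilon'$ and all others have reward zero.

Let $N_i$ count the queries to candidate $i$, and let $\Pi_0=\nu_0^{\otimes d}$. Fewer than $2d/3$ candidates can have $N_i>n$, so $\sum_i\Pi_0\{N_i\le n\}\ge d/3$.

Generate the observations of each candidate in advance. The event $\{N_i\le n\}$ is determined by the algorithm's randomness, the observations of the other candidates, and the first $n$ observations of candidate $i$. Only the last of these has a different law under $\Pi_i$ and $\Pi_0$. The sample mean is sufficient and $ns^2\le1$, so these $n$ observations can be simulated from $\theta+Z$. The two probabilities of the event thus differ by at most $1/4$. It follows that

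$$\sum_i\Pi_i\{N_i\le n\}\ge d/12.$$

On $\{N_i\le n\}$, the regret under $\Pi_i$ is at least $\varepsilon'(T-n)\ge\varepsilon'T/4$. Regret is nonnegative, so $R_T\ge\kappa\varepsilon'T/48$, which implies the claim. $\square$

### B.2 Proof of Lemma 4

**(a)** Choose $u$ in the dual unit ball with $|u|=b$, and let $G(y)=\langle u,y\rangle$. Let $\theta\sim\nu=\mathcal N(0,\delta^2I_m)$, so that $\zeta=G(\theta)/(\delta b)$ is standard Gaussian. Define $0\le z<z'$ by $\Pr\{\zeta>z\}=1/d$ and $\Pr\{\zeta>z'\}=1/(2d)$. Put

$$E_0=\{\zeta\le z\},\qquad E_1=\{\zeta\ge z'\}.$$

At any $t\ge0$, the Gaussian density is at most $t+1$ times the upper tail probability. This gives $z'-z\ge1/(2(z+1))$ and $\mathbb E[\zeta\mid E_1]\le z'+1$. Also, $\mathbb E[\zeta\mid E_0]\ge-1$.

Couple the two conditional laws so that their components orthogonal to $u$ agree. Their expected Euclidean distance is at most $\delta(z'+2)$. Taking $\delta=1/(2(z'+2))$ makes the pair confusable. Since $z'\le\sqrt{2\log(2d)}$, its gap is $\delta b(z'-z)\ge cb/\log(2d)$.

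**(b)** Let $J=\lceil\log_2d\rceil$. If $m<J$, part (a) suffices, because $b\ge\|\mathbf 1_k\|/\sqrt k$ and $k\le J$.

Otherwise, let $M$ be the largest odd integer not exceeding $m/J$, so that $M\ge m/(3J)$. Let $\theta=\delta\eta$, where $\eta$ consists of $J$ blocks of $M$ independent fair bits, followed by zeros. Denote the block sums by $S_1,\dots,S_J$. With $\ell=\lceil\sqrt M/(4J)\rceil$, put

$$E_0=\Big\{\min_iS_i\le\tfrac{M-1}2\Big\},\qquad E_1=\Big\{\min_iS_i\ge\tfrac{M-1}2+\ell\Big\}.$$

Then $\nu(E_0)=1-2^{-J}\ge1-1/d$. Each value of $S_i$ has probability at most $M^{-1/2}$, so

$$\nu(E_1)\ge\Big(\frac12-\frac1{4J}\Big)^J\ge\frac1{4d}.$$

Any point of $E_1$ differs from any point of $E_0$ in at least $\ell$ coordinates. The $\|\cdot\|$-distance to $E_0$ thus serves as $G$, with gap $\delta\|\mathbf 1_\ell\|\ge c\,\delta J^{-3/2}\|\mathbf 1_k\|$.

Let $p\le\delta/2$ be the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$. These laws share a common component of mass $1-p$. Hence $\theta+Z$ can be simulated from an observation that reveals each bit independently with probability $p$.

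Shearer's inequality [22] says that the expected entropy of the revealed bits is at least $p$ times the entropy of all the bits. Since $\nu$ is uniform, this observation multiplies the relative entropy with respect to $\nu$ by at most $p$. Each conditional law $\nu(\cdot\mid E_i)$ has relative entropy at most $\log(4d)$.

Take $\delta=1/(16\log(4d))$. By Pinsker's inequality, each conditional law of $\theta+Z$ is within $1/8$ of the unconditional law. The pair is therefore confusable, with the stated gap. $\square$

### B.3 Proof of Theorem 2

We use two published results.

*Majorizing measure theorem* [23]. Call a sequence of successively finer partitions $(\mathcal A_n)_{n\ge0}$ of a finite set $U\subset\mathbb R^m$ admissible if $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$. Let $A_n(u)$ be the cell containing $u$, and define

$$\gamma_2(U)=\inf_{(\mathcal A_n)}\max_{u\in U}\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(u),$$

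with Euclidean diameters. There is a universal constant $C_0$ such that

$$C_0^{-1}\gamma_2(U)\le\mathbb E\max_{u\in U}\langle u,Z\rangle\le C_0\gamma_2(U).$$

*Gaussian hypercontractivity* [24]. If $X,Z$ are independent standard Gaussian vectors and $Y=\delta X+Z$, then every function $F$ satisfies $\|\mathbb E[F(X)\mid Y]\|_{L^2}\le\|F(X)\|_{L^{1+\delta^2}}$.

If $w<40b$, choose $y$ with $|y|=1$ and $\|y\|=b$. Point masses at $0$ and $y/2$, with $G=\|\cdot\|$, are confusable with gap $b/2\ge w/80$. Assume from now on that $w\ge40b$.

*Step 1: a tree for the norm.* Let $U$ be a finite $1/2$-net of the dual unit ball in the dual norm. Then $N(y)=\max_{u\in U}\langle u,y\rangle$ lies between $\|y\|/2$ and $\|y\|$. Choose admissible partitions with

$$\max_{u\in U}\sum_n2^{n/2}\operatorname{diam}A_n(u)\le C_0w. \tag{B.1}$$

Since $U$ is finite, all cells are singletons for large $n$. Fix a universal integer $n_0\ge0$ such that $12C_0^2\,2^{-n_0/2}\le1/16$, and put $\delta^2=2^{-n_0-13}$.

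Let $X$ be standard Gaussian, and let $u(X)$ attain $N(X)$, with ties broken in a fixed order. For $A\subseteq U$, write $p_A=\Pr\{u(X)\in A\}$.

*Step 2: random thinning.* Construct a random tree whose nodes at depth $i$ are labeled by cells of $\mathcal A_{n_0+i}$.

- The root receives label $A$ with probability $p_A$.
- Each node at depth $i-1$, with label $A$, has $M_i=2^{2^{i+3}}$ children. They independently receive labels $A'\subseteq A$ with probabilities $p_{A'}/p_A$.

Stop at a depth $I$ at which all cells are singletons, and let $U'\subseteq U$ be the set of leaf labels.

The set $U'$ lies in one cell of $\mathcal A_{n_0}$ and meets at most $\prod_{j\le i}M_j\le2^{2^{i+4}}$ cells of $\mathcal A_{n_0+i}$. We obtain an admissible sequence for $U'$ by using the trivial partition at indices $j\le3$, and the partition induced by $\mathcal A_{n_0+j-4}$ at indices $j\ge4$. By (B.1),

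$$\gamma_2(U')\le(8+4)\,2^{-n_0/2}C_0w.$$

Define $G(y)=\max_{u\in U'}\langle u,y\rangle$. This function is convex, positively homogeneous and $1$-Lipschitz for $\|\cdot\|$. For every realization of the tree, $\mathbb E_XG(X)\le w/16$. Thus (A.1) gives

$$\Pr\{G(X)>w/8\}\le e^{-w^2/(512b^2)}<1/16. \tag{B.2}$$

*Step 3: a distribution on which $G$ is large.* Let $\mu$ be the average, over all leaves, of the law of $X$ conditioned on $u(X)$ being the label of that leaf. Under $\mu$, we have $u(X)\in U'$, and hence $G(X)=N(X)$.

Each leaf label has the same law as $u(X)$, so the average of $\mu$ over the random tree is the standard Gaussian law. Since $\mathbb EN(X)\ge w/2$, (A.1) gives

$$\mathbb E_{\rm tree}\,\mu\{G<w/4\}=\Pr\{N(X)<w/4\}\le e^{-50}. \tag{B.3}$$

*Step 4: noise hides the thinning.* We use a second-moment form of soft covering for superposition codebooks [25]. Let $Y=\delta X+Z$ with $X$ standard Gaussian. For a cell with $p_A>0$, put

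$$\Lambda_A(Y)=\Pr\{u(X)\in A\mid Y\}/p_A.$$

This is the density of $Y$ given $u(X)\in A$, relative to the law of $Y$. Hypercontractivity gives $\|\Lambda_A\|_{L^2}^2\le p_A^{-2\delta^2}$. By concavity,

$$\sum_{A\in\mathcal A_{n_0+i}}p_A\|\Lambda_A\|_{L^2}^2\le|\mathcal A_{n_0+i}|^{2\delta^2}\le2^{2^{i-12}}. \tag{B.4}$$

Let $\bar\Lambda_i$ be the average of $\Lambda_A$ over the nodes at depth $i$. Since $\Lambda_A=\sum_{A'\subseteq A}(p_{A'}/p_A)\Lambda_{A'}$, where $A'$ ranges over the next partition, the sequence $(\bar\Lambda_i)$ is an $L^2$-valued martingale with mean $1$. Given the preceding levels, $\bar\Lambda_i$ averages at least $M_i$ independent terms. Each label at depth $i$ equals $A$ with unconditional probability $p_A$. Orthogonality of the increments and (B.4) therefore yield

$$\mathbb E_{\rm tree}\|\bar\Lambda_I-1\|_{L^2}^2\le\big(2^{2^{-12}}-1\big)+\sum_{i\ge1}2^{2^{i-12}-2^{i+3}}\le2^{-11}. \tag{B.5}$$

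The function $\bar\Lambda_I$ is the density of $\delta X+Z$ for $X\sim\mu$, relative to its law for Gaussian $X$. The total variation distance between these two laws is at most $\frac12\|\bar\Lambda_I-1\|_{L^2}$.

*Step 5: conclusion.* By (B.3), (B.5) and Markov's inequality, there is a tree for which this distance is at most $1/16$ and $\mu\{G<w/4\}\le1/16$. Fix such a tree, and define:

- $\nu_0$, the law of $\delta X$ for Gaussian $X$ conditioned on $G(X)\le w/8$;
- $\nu_1$, the law of $\delta X$ for $X\sim\mu$ conditioned on $G(X)\ge w/4$.

By (B.2) and the choice of tree, each conditioning changes the law by at most $1/16$ in total variation. The two noisy laws are therefore within $3/16$. The pair is confusable with gap $\varepsilon=\delta w/8$, and $\delta$ is universal.

For the estimation bound, threshold any estimator at $\tau+\varepsilon/2$. The resulting test errs with probability at least $3/8$ under one of the two priors, so the estimator has worst-case risk at least $3\varepsilon/16$. The plug-in estimator $G(\theta+Z)$ has risk at most $w$. $\square$

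### B.4 Proof of Theorem 3

For $\mathcal P_{\rm all}$, apply Lemma 3 to the pair from Theorem 2, with $\pi=d^{-1}\sum_i\Pi_i$ and $\kappa=1$.

For the other two classes, take $\pi=\nu^{\otimes d}$ with $\nu$ from Lemma 4. This prior is Gaussian in case (a) and has independent entries in case (b). Both properties survive rescaling. The events that column $i$ lies in $E_1$ and all other columns lie in $E_0$ are disjoint for different $i$. Lemma 3 therefore applies with

$$\kappa=d\,\nu(E_1)\,\nu(E_0)^{d-1}\ge\frac1{4e}.\qquad\square$$
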